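# Effective Sample Size and Generalization When the Dimensionality Reduction Depends on the Training Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reducing dimension before importance weighting cannot lower the population effective sample size (ESS), provided the reduction is independent of the training data. Maia Polo and Vicente asked whether their theory extends to reductions that depend on those data. We determine what the extension costs for linear maps. Without further restrictions it is false. For a Gaussian source in the plane and a target whose ESS is nearly one, the choice of a projection can delete any desired subset of the training points, although the weights are exact. Suppose instead that a map from $\mathbb R^d$ to $\mathbb R^k$ is chosen among $M$ candidates, with $d$ fixed. With optimally clipped weights, the worst-case generalization gap is then of order $\sqrt{(p+\Lambda)/(n\cdot\mathrm{ESS})}$, where $p$ is the pseudo-dimension. For general sources, $\Lambda=\log M$. For Gaussian sources, $\Lambda=\log\log M$ when $k\ge2$, and $\Lambda$ is the iterated logarithm $\log^*M$ when $k=1$. We prove matching upper and lower bounds in all three cases.

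## 1 Introduction

Supervised models are often trained on one population and used on another. Under covariate shift, training features come from a source distribution $Q$, test features come from a target distribution $P$, and the law of the label given the features is shared. The usual correction weights each training point by $w=dP/dQ$ [1]. It works poorly when the population effective sample size $\mathrm{ESS}^*=1/\mathbb E_Q[w^2]$ is small.

Maia Polo and Vicente [2] recommend reducing dimension first. They show that the sample ESS converges to $\mathrm{ESS}^*$, that $\mathrm{ESS}^*$ controls a generalization bound, and that a linear reduction independent of the training points cannot lower $\mathrm{ESS}^*$. In their experiments, one sample serves both to choose the reduction and to fit the model. They leave the theory of this case open.

One might expect the extension to be routine. Every candidate matrix has a good population ESS, and a matrix has only $kd$ entries. We show that counting parameters gives the wrong answer: no sample size suffices, even with a single free angle. A union bound over $M$ candidates also gives the wrong answer for Gaussian sources, where the true cost grows far more slowly than $\log M$.

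Section 2 reviews earlier work. Section 3 sets up the problem and gives the counterexample. Section 4 states the upper bounds, and Section 5 shows that they are sharp. All proofs are in the appendix.

## 2 Related Work

The generalization bound in [2] comes from Cortes, Mansour and Mohri [3] and has rate $n^{-3/8}$. Cortes, Greenberg and Mohri [4] obtain $n^{-1/2}$ up to logarithms. Clipping the weights is a standard remedy for heavy tails [5, 6]. These results concern one fixed weighting function, and we claim nothing new for that case. General tools for selection among $M$ options, such as the union bound and the information bound of Russo and Zou [7], charge $\log M$ in the worst case.

Wang and Rudin [8] and Stojanov et al. [9] learn a projection and weight by the density ratio of the projected features. As noted in [2], their analyses treat the projection as given. Recent work keeps this independence. Jiao et al. [10] learn the representation on a separate fold. Pournaderi [11, Remark 4.2] excludes reductions fitted on the points to be weighted. Zhang et al. [12] do learn weights and predictor together, but within a weight model of controlled complexity. We ask how complex the family of true reduced weights is when only the ESS is controlled. We know of no earlier answer.

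Several of our tools come from harmonic analysis. The counterexample starts from a finite version of Nikodym's set [13], built by digit expansions in the manner of Sawyer [14] and Keich [15]. For $k\ge2$ we also use the familiar small-ball example for Kakeya-type maximal operators. Lemma 4.3 is a localized Gaussian relative of the logarithmic maximal estimates of Córdoba [16], Katz [17], and Di Plinio and Parissis [18]. Its proof uses the Rademacher–Menshov argument. Chaining with truncation is also classical [19]. What we add is an iteration that controls many sample points at once, and upper bounds showing that this iteration is the worst case.

## 3 Effective Sample Size and Generalization after a Data-Dependent Reduction

### 3.1 Importance Weighting on Reduced Features

Let $(x_i,y_i)_{i=1}^n$ be an i.i.d. source sample, with $x_i\in\mathbb R^d$. Except in Theorem 5.2, the source is $Q=\mathcal N(0,I_d)$, as in the toy experiment of [2]. An affine change of variables covers every nondegenerate Gaussian. Norms and inner products are those of $L^2(Q)$, and
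$$K:=\|w\|^2=1/\mathrm{ESS}^*<\infty .$$
Nothing else is assumed about the target.

Fix $1\le k<d$. A *dictionary* $\mathcal A$ is a set of $k\times d$ matrices of rank $k$, fixed before sampling. The exact weight after reduction by $A$ is
$$w_A(x):=\frac{dP_{Ax}}{dQ_{Ax}}(Ax)=\mathbb E_Q[w\mid Ax].$$
Translating the features before reducing them does not change $w_A$. The inequality $\|w_A\|^2\le K$ is Lemma 5.1 of [2].

Let $\mathcal L$ be a class of losses $\ell(x,y)\in[0,1]$ with pseudo-dimension at most $p$, where $p\ge1$. We take it countable to avoid questions of measurability. The same class serves all matrices, so it includes the losses of all composite predictors $h(Ax)$ under consideration. For a clipping level $\tau\in(0,\infty]$, put $w_{A,\tau}=\min(w_A,\tau)$ and
$$R_A(\ell)=\mathbb E_Q[w_A\ell],\qquad \widehat R_{A,\tau}(\ell)=\frac1n\sum_{i=1}^n w_{A,\tau}(x_i)\ell(x_i,y_i),$$
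$$\widehat{\mathrm{ESS}}_{n,\tau}(A)=\frac{\big(\sum_i w_{A,\tau}(x_i)\big)^2}{n\sum_i w_{A,\tau}(x_i)^2},$$
with $0/0=0$. If both the label and the loss depend on $x$ only through $Ax$, then $R_A(\ell)$ is the target risk [9]. A guarantee for every rule that chooses $A$ from the sample must hold uniformly over $\mathcal A$.

We write $\log^*M$ for the number of times the logarithm must be applied to $M$ to reach a value at most $1$. The constants $c,C>0$ are absolute, while $c_d,C_d>0$ depend only on $d$.

### 3.2 A Projection Can Delete Any Training Points

**Theorem 3.1.** *Let $1\le k<d$ and $\varepsilon\in(0,1)$.*

*(i) For every $n$ there are a target with $w\le1+\varepsilon$ and a finite dictionary with $\log^*|\mathcal A|\le C(n+\log^*(1/\varepsilon))$ such that the following holds with probability at least $1-\varepsilon$. For every $S\subseteq\{1,\dots,n\}$, some $A\in\mathcal A$ satisfies*
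$$|w_A(x_i)-\mathbf 1\{i\in S\}|\le\varepsilon\qquad\text{for all } i\le n.$$

*(ii) There are a single target with $w\le1+\varepsilon$ and a countable dictionary such that*
$$\inf_{A\in\mathcal A}\widehat{\mathrm{ESS}}_{n,\infty}(A)\xrightarrow[n\to\infty]{a.s.}0 .$$

In both parts, every reduction has population ESS at least $1/(1+\varepsilon)$. Part (ii) therefore shows that Theorems 3.2 and 5.2 of [2] cannot be combined when the matrix depends on the sample.

Part (i) shows that generalization fails as well. Let the labels be fair coins independent of the features, so that no reduction loses information about them. Let $S$ be the set of points that a constant classifier gets right. The weighted training error is then at most $\varepsilon$, while the target error is $1/2$. Clipping does not help, and for $\varepsilon\ll1/n$ neither does normalizing the weights.

## 4 The Role of the Number of Candidate Reductions

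The dictionary in Theorem 3.1(i) may be as large as a tower of exponentials of height proportional to $n$. For $k=1$, such a size is necessary. Define
$$\Lambda_1(M)=1+\log^*M,\qquad \Lambda_k(M)=\log\log(16M)\quad(k\ge2).$$

**Theorem 4.1.** *Let $|\mathcal A|\le M$ and $\Lambda=\Lambda_k(M)$.*

*(i) With $\tau=\sqrt{nK/\Lambda}$,*
$$\mathbb E\sup_{A\in\mathcal A,\ \ell\in\mathcal L}\big|R_A(\ell)-\widehat R_{A,\tau}(\ell)\big|\le C_d\sqrt{\frac{p+\Lambda}{n\cdot\mathrm{ESS}^*}} .$$

*(ii) If $\eta:=(K\Lambda/n)^{1/4}\le1$ and $\tau=K/\eta$, then*
$$\mathbb E\min_{A\in\mathcal A}\widehat{\mathrm{ESS}}_{n,\tau}(A)\ge(1-C_d\eta)\,\mathrm{ESS}^* .$$

Since $\widehat R_{A,\infty}\ge\widehat R_{A,\tau}$, part (i) also bounds $\mathbb E\sup[R_A(\ell)-\widehat R_{A,\infty}(\ell)]$. This is the one-sided gap with unclipped weights studied in Theorem 3.3 of [2].

For example, suppose the matrix entries are stored with $b$ bits, so that $M\le2^{bkd}$. A union bound asks for a sample size linear in $b$. Theorem 4.1 asks for order $\log b$, and for order $\log^*b$ when $k=1$.

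The theorem rests on two facts about the reduced weights. The first says that they form a small set in $L^2(Q)$, however rough $w$ is.

**Lemma 4.2.** *For $\varepsilon\in(0,1)$, the matrices of rank $k$ can be split into at most $(2/\varepsilon)^{C_d}$ classes so that $\|w_A-w_{A'}\|\le\varepsilon\sqrt K$ within each class.*

By Theorem 3.1, this does not imply uniform convergence. It does let us replace $m$ candidates by $\sqrt m$ candidates while giving up a bounded number of sample points. For $k=1$, the second fact lets us pass from $m$ to a power of $\log m$ at the same cost.

**Lemma 4.3.** *Let $k=1$ and $\varepsilon\in(0,1)$. Any $m$ matrices can be split into at most $C_d(\log(2m)/\varepsilon)^{d+1}$ classes so that every class $\mathcal C$ satisfies*
$$\Big\|\max_{A,A'\in\mathcal C}|w_A-w_{A'}|\Big\|\le\varepsilon\sqrt K .$$

Up to constants, $\Lambda_k(M)$ is the number of replacements needed to reach a dictionary of bounded size.

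## 5 Matching Lower Bounds

**Theorem 5.1.** *Let $n,p,M\ge1$, $K\ge2$ and $1\le k<d$. There are a target with $\mathrm{ESS}^*\ge1/K$, a dictionary of size at most $M$, a label distribution, and a loss class of pseudo-dimension at most $p$ such that every $R_A(\ell)$ equals the target risk of $\ell$ and, for every $\tau\in(0,\infty]$,*
$$\mathbb E\sup_{A,\ell}\big|R_A(\ell)-\widehat R_{A,\tau}(\ell)\big|\ge c\min\left\{1,\sqrt{\frac{K(p+\Lambda_k(M))}{n}}\right\}.$$
*For every $k$, the statement also holds without the absolute value if $\Lambda_k$ is replaced by $\Lambda_1$.*

Theorem 4.1(i) is thus sharp jointly in $n$, $p$, $M$ and the ESS, and no other clipping level improves its order. The next result shows that some assumption on the source is needed to beat the union bound.

**Theorem 5.2.** *If the source may be any distribution with a density, then Theorem 4.1(i) and both statements of Theorem 5.1 hold with $\log(3M)$ in place of $\Lambda_k(M)$ and $\Lambda_1(M)$. This is true for all $1\le k<d$.*

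The lower bounds concern the weighted empirical risk under the least favorable selection rule. They are not minimax bounds over all learners. In particular, choosing $A$ on a separate sample removes $\Lambda$ from the generalization gap.

## 6 Conclusion

We have shown two things. First, the link between dimensionality reduction, ESS and generalization can break when a linear reduction is chosen on the training sample, even with Gaussian features and bounded, exact weights. Second, restricting the choice to $M$ candidates restores the link, at a cost of exact order $\log^*M$, $\log\log M$ or $\log M$.

Three questions remain. We treated $d$ as fixed and did not optimize $C_d$. We do not know which other sources behave like the Gaussian. Finally, for Gaussian sources and $k\ge2$ we determined the two-sided gap, but placed the cost for the one-sided gap only between $\log^*M$ and $\log\log M$.

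## Appendix: Proofs and Derivations

### A.1 Standard Tools

**(T1)** A $[0,1]$-valued class of pseudo-dimension at most $p$ can be covered by $(2/t)^{Cp}$ balls of radius $t\in(0,1)$ in $L^2(\mu)$, for every probability measure $\mu$. Composing a $p$-dimensional vector space of functions with a fixed monotone function gives a class of pseudo-dimension at most $p$ [19, 20].

**(T2)** Fix the sample and a finite set $\mathcal U$ of vectors with $n^{-1}\sum_iu_i^2\le\eta^2$. For independent random signs $\xi_i$,
$$\mathbb E_\xi\sup_{u\in\mathcal U,\ \ell\in\mathcal L}\Big|\frac1n\sum_i\xi_iu_i\ell(x_i,y_i)\Big|\le C\eta\sqrt{\frac{p+\log|\mathcal U|}{n}}.$$
This is Dudley's entropy bound [19], with (T1) applied to the measures with masses proportional to $u_i^2$. By symmetrization, an expected uniform deviation is at most twice the corresponding expected supremum with random signs.

**(T3)** If each of $Z_1,\dots,Z_m$ is a sum of independent $[0,1]$-valued variables and $\mathbb EZ_j\le\mu$, then
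$$\mathbb E\max_jZ_j\le\frac{\log m+(e^\lambda-1)\mu}{\lambda}\qquad(\lambda>0).$$
This follows from Jensen's inequality and $\mathbb Ee^{\lambda Z_j}\le\exp((e^\lambda-1)\mu)$.

**(T4)** Since $(t-\tau)_+\le t^2/(4\tau)$, clipping lowers $\mathbb E[w_A\ell]$ by at most $K/(4\tau)$.

### A.2 Proof of Lemma 4.2

By linearity we may rescale so that $\|w\|=1$. For $z\in\mathbb C^d$ let
$$\phi_z(x)=\exp\big(z\cdot x-z\cdot z/2-|z|^2/2\big),$$
where the dot product is bilinear. These are the coherent states of the Bargmann transform [21, Chapter 1]. They satisfy
$$\langle\phi_z,\phi_u\rangle=e^{z\cdot\bar u-|z|^2/2-|u|^2/2},\qquad \langle f,g\rangle=\pi^{-d}\int_{\mathbb C^d}\langle f,\phi_z\rangle\langle\phi_z,g\rangle\,dz .$$
In particular, $\mu(dz)=\pi^{-d}|\langle w,\phi_z\rangle|^2dz$ is a probability measure.

Let $T_A$ denote conditional expectation given $Ax$. Let $a=a_A(z)$ be the orthogonal projection of $z$ onto the complexified kernel of $A$. Gaussian integration gives $T_A\phi_z=e^{-|a|^2/2}\phi_{z-a}$, so
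$$|\langle T_A\phi_z,\phi_u\rangle|=e^{-|a|^2/2-|z-a-u|^2/2}\le e^{-|z-u|^2/4}.$$
The self-adjoint operator $S=T_A-T_{A'}$ therefore satisfies
$$|\langle S\phi_z,\phi_u\rangle|\le\min\{\|S\phi_z\|,\,2e^{-|z-u|^2/4}\}\le\sqrt{2\|S\phi_z\|}\;e^{-|z-u|^2/8}.$$
Insert this into $\langle Sw,\phi_u\rangle=\pi^{-d}\int\langle w,\phi_z\rangle\langle S\phi_z,\phi_u\rangle\,dz$. Young's convolution inequality gives
$$\|w_A-w_{A'}\|^2\le C_d\int\|S\phi_z\|\,\mu(dz).\tag{1}$$

Put $\chi(a)=e^{-|a|^2/2}\phi_a$ and $a'=a_{A'}(z)$. Using $a\cdot\bar z=|a|^2$ and the same identity for $a'$, we get
$$\langle T_A\phi_z,T_{A'}\phi_z\rangle=e^{a\cdot\overline{a'}-|a|^2-|a'|^2}=\langle\chi(a),\chi(a')\rangle .$$
Hence $\|S\phi_z\|=\|\chi(a)-\chi(a')\|$.

Let $a_1,\dots,a_{2d}$ be the real coordinates of $a$. The measure $|\chi(a)|^2dQ$ equals $e^{-|a|^2}\mathcal N(2\operatorname{Re}a,I_d)$. Differentiating, we find
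$$\|\partial\chi/\partial a_j\|\le C(1+|a|)e^{-|a|^2/2}\le C/(1+a_j^2).$$
Changing one coordinate at a time gives
$$\|S\phi_z\|\le C\sum_{j=1}^{2d}|\arctan a_j-\arctan a'_j|.\tag{2}$$
Each $a_j$ is a real-linear function of $z\in\mathbb R^{2d}$. By (T1), the matrices split into $(2/\varepsilon)^{C_d}$ classes within which every summand of (2) has $\mu$-integral at most $c_d\varepsilon^2$. Now apply (1). ∎

### A.3 Proof of Lemma 4.3

Again take $\|w\|=1$. In this proof all constants may depend on $d$. Split the matrices into $d$ groups according to their largest entry in absolute value. Within a group we may assume $A=(1,u)$ with $u\in U=[-2,2)^{d-1}$, and we write $w_u$ for $w_A$.

Let $\theta(u)=(1,u)/|(1,u)|$. Let $e_j(u)$ be the function $x\mapsto h_j(\theta(u)\cdot x)$, where $h_j$ is the normalized Hermite polynomial. Then, in $L^2(Q)$,
$$w_u=\mathbb Ew+\sum_{s\ge0}f_s(u),\qquad f_s(u)=\sum_{4^s\le j<4^{s+1}}\langle w,e_j(u)\rangle e_j(u).$$
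Terms with different $s$ are orthogonal, whatever their arguments.

A dyadic subcube of $U$ has *level* $s$ if its side is $4\cdot2^{-s}$. For such a cube $I$ define, pointwise in $x$,
$$G_I=\sup_{u\in I}\big(|f_s(u)|+2^{-s}|\nabla_uf_s(u)|\big),\qquad a_I=\|G_I\|^2 .$$

**Step 1: $\sum_Ia_I\le C$, where the sum runs over all levels.**

We have $\langle e_j(u),e_j(u')\rangle=\Gamma(u,u')^j$, where $\Gamma(u,u')=\theta(u)\cdot\theta(u')$. The function $\Gamma$ extends holomorphically to a neighborhood of $\overline U\times\overline U$. Its gradient vanishes on the diagonal, and $|\Gamma(u,u')|\le1-c|u-u'|^2$ on $U\times U$. At complex points within $cj^{-1/2}$ of $(u,u')$, Taylor's formula therefore gives
$$|\Gamma|\le1-c|u-u'|^2+C|u-u'|j^{-1/2}+C/j\le1-\tfrac c2|u-u'|^2+C'/j .$$
By Cauchy's estimates, for multi-indices with $|\beta|\le d+1$,
$$|\langle\partial^\beta e_j(u),\partial^\beta e_j(u')\rangle|\le Cj^{|\beta|}e^{-cj|u-u'|^2/2}.$$

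Taking $u=u'$ gives $\|\partial^\beta e_j(u)\|^2\le Cj^{|\beta|}$. Let $w^{(j)}$ be the component of $w$ of Hermite degree $j$. Schur's test, applied to the same Gram kernel, gives
$$\int_U|\langle w,\partial^\beta e_j(u)\rangle|^2du\le Cj^{|\beta|-(d-1)/2}\|w^{(j)}\|^2.$$
By Leibniz's rule and the orthogonality of different degrees,
$$\int_U\|\partial^\beta f_s(u)\|^2du\le C\,4^{s|\beta|}2^{-s(d-1)}\sum_{4^s\le j<4^{s+1}}\|w^{(j)}\|^2 .$$
The Sobolev embedding $W^{d+1,2}\subset C^1$, rescaled to $I$, reads
$$G_I^2\le C\,2^{s(d-1)}\sum_{|\beta|\le d+1}4^{-s|\beta|}\int_I|\partial^\beta f_s(u)|^2du .$$
Integrating in $x$ and summing over $I$ proves Step 1.

**Step 2: the partition.**

Interleaving binary digits gives an injection $t:U\to[0,1)$ under which each dyadic cube $I$ is the preimage of a dyadic interval $[l_I,r_I)$. Let
$$\nu=\sum_Ia_I(\delta_{l_I}+\delta_{r_I}),$$
and fix $\eta\in(0,1)$. By Step 1, we can cut $[0,1)$ greedily into at most $C\eta^{-2}$ half-open intervals whose interiors have $\nu$-mass at most $\eta^2$. Call these intervals *cells*.

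Fix a cell. Call a cube *large* if its interval contains the cell, and *small* if its interval meets the cell without containing it. The interval of a small cube has an endpoint in the interior of the cell. Hence
$$\sum_{I\text{ small}}a_I\le\eta^2,\qquad\text{and so}\qquad G_*:=\sup_{I\text{ small}}G_I\ \text{ satisfies }\ \|G_*\|\le\eta .\tag{3}$$
The large cubes form a finite chain. Let $s_0$ be the level of the last one, and split that cube into at most $C\eta^{-(d-1)}$ pieces of diameter at most $\eta2^{-s_0}$.

A *class* consists of the given points $u$ that share a cell and a piece. There are at most $C\eta^{-(d+1)}$ classes.

**Step 3: oscillation within a class.**

List a class as $u_0,u_1,\dots$ in increasing order of $t$. The oscillation of $\sum_{s\le s_0}f_s(u)$ over the class is at most
$$\eta\sum_{I\text{ large}}2^{\mathrm{level}(I)-s_0}G_I,$$
which has norm at most $C\eta$.

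It remains to treat $F(u)=\sum_{s>s_0}f_s(u)$, which involves only small cubes. For distinct $u,u'$ in the class, let $s_1>s_0$ be the first level that separates them. Put
$$D(u,u')=\sum_{s\ge s_1}\big(f_s(u)-f_s(u')\big).$$
Since $|u-u'|\le C2^{-s_1}$, the gradient bounds at the levels between $s_0$ and $s_1$ sum geometrically. Thus
$$|F(u)-F(u')|\le|D(u,u')|+CG_* .$$
By orthogonality, $\|D(u,u')\|^2\le2\sum a_I$, summed over the cubes that contain exactly one of $u,u'$.

For a fixed $r\ge0$, consider the pairs $(u_{i2^r},u_{(i+1)2^r})$. A cube is an interval in our ordering, so it separates at most two of these pairs. By (3), the maximum of $|D|$ over these pairs has norm at most $2\eta$.

Every $u_i$ is joined to $u_0$ by a path that uses at most one pair for each $r\le\log_2m$. Therefore
$$\Big\|\max_i|F(u_i)-F(u_0)|\Big\|\le C\eta\log(2m).$$
Take $\eta=c\varepsilon/\log(2m)$. ∎

### A.4 Proof of Theorem 4.1

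Let $\psi:[0,\infty)\to[0,\tau]$ be 1-Lipschitz with $\psi(0)=0$. Define
$$\Delta(\mathcal A)=\mathbb E\sup_{A\in\mathcal A,\ \ell\in\mathcal L}\Big|\frac1n\sum_i\psi(w_A(x_i))\ell(x_i,y_i)-\mathbb E[\psi(w_A)\ell]\Big| .$$
We first prove
$$\Delta(\mathcal A)\le C_d\Big(\frac{\Lambda\tau}{n}+\sqrt{\frac{Kp}{n}}\Big).\tag{4}$$

**One replacement.** Let $|\mathcal A|=m$, $\varepsilon\le1/e$ and $B\ge1$. Let $\mathcal G$ be a family of at most $\varepsilon^{-B}$ functions of norm at most $\varepsilon\sqrt K$. Suppose each $A\in\mathcal A$ has a representative $A'\in\mathcal A'$ with $|w_A-w_{A'}|\le G$ for some $G\in\mathcal G$. We claim that
$$\Delta(\mathcal A)\le\Delta(\mathcal A')+CB\left(\frac\tau n+\sqrt{\frac{\varepsilon K(p+\log m)}{n}}\right).\tag{5}$$

To see this, put
$$Z_G=\sum_i\min\left\{1,\frac{G(x_i)^2}{n\varepsilon K}\right\}.$$
Its mean is at most $\varepsilon$, so (T3) with $\lambda=\log(1/\varepsilon)$ gives $\mathbb E\max_GZ_G\le B+1$.

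Let $u_i=\psi(w_A(x_i))-\psi(w_{A'}(x_i))$, so that $|u_i|\le\min\{\tau,G(x_i)\}$. After symmetrizing, split the indices according to whether $G(x_i)^2>n\varepsilon K$. At most $Z_G$ indices satisfy this inequality, and they contribute at most $\tau Z_G/n$. Over the other indices, $n^{-1}\sum u_i^2\le\varepsilon KZ_G$. Applying (T2) to these $m$ truncated vectors, and then Jensen's inequality, proves (5).

**Iteration.** Suppose $m$ exceeds a sufficiently large constant $m_0(d)$.

- If $k\ge2$, apply Lemma 4.2 with $\varepsilon=m^{-c_d}$, where $c_d$ is small enough to give at most $\sqrt m$ classes. Keep one matrix from each class. Let $\mathcal G$ consist of the $m$ functions $|w_A-w_{A'}|$.
- If $k=1$, apply Lemma 4.3 with $\varepsilon=(\log m)^{-2}$. There are at most $(\log m)^{4(d+1)}\le\sqrt m$ classes. Keep one matrix from each class. Let $\mathcal G$ consist of the maximal oscillations of the classes.

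In both cases $B\le C_d$ and $\varepsilon\le(\log m)^{-2}$. The square root in (5) is thus at most $\sqrt{2Kp/(n\log m)}$. Each replacement at least halves $\log m$, so these terms sum to at most $C_d\sqrt{Kp/n}$.

For $k\ge2$, the size falls to $m_0$ or less within $C\Lambda$ replacements. The same holds for $k=1$, because two replacements take $m$ below $\log m$. Each of the remaining matrices contributes at most $C\sqrt{Kp/n}$, by (T2) and $\psi(w_A)\le w_A$. This proves (4).

**Part (i).** Take $\psi(t)=\min(t,\tau)$ and add the bias from (T4).

**Part (ii).** Take $\mathcal L=\{1\}$ and $p=1$, so that the right side of (4) is at most $C_d\eta^2$. Apply (4) to $\min(t,\tau)$ and to $\min(t,\tau)^2/(2\tau)$, and use (T4). We obtain random variables $X,Y\ge0$ with means at most $C_d\eta$ such that, for all $A$,
$$\frac1n\sum_iw_{A,\tau}(x_i)\ge1-X,\qquad\frac1n\sum_iw_{A,\tau}(x_i)^2\le K(1+Y).$$
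Hence
$$\widehat{\mathrm{ESS}}_{n,\tau}(A)\ge\frac{(1-X)_+^2}{K(1+Y)}\ge\frac{1-2X-Y}{K}.$$
Taking the minimum over $A$ and then expectations completes the proof. ∎

### A.5 The Construction behind the Lower Bounds

Let $\gamma=\mathcal N(0,1)$, $r\in(0,1/10]$ and $\kappa\in\{1,2\}$. Call $z\in\mathbb R$ *regular* if $r\le|z|\le1/r$. This has $\gamma$-probability at least $1-2r$.

Let $g:\mathbb R^\kappa\times\mathbb R\to[0,\infty)$ be bounded, Borel and $\mathbb Z^\kappa$-periodic in its first argument. Define
$$\operatorname{cost}(g)=\int_{[0,1)^\kappa\times\mathbb R}g^2\,d\sigma\,d\gamma,\qquad I_g(\sigma,z;v)=\int g(\sigma+v(t-z),t)\,\gamma(dt).$$
Thus $I_g$ averages $g$ along the line through $(\sigma,z)$ with slope $v$.

A *trap of order $N$* consists of such a $g$, a finite set $V\subset\mathbb R^\kappa$ and a margin $m>0$, with the following property. For any collection of at most $N$ points $(\sigma_i,z_i)$ with regular $z_i$, some $v\in V$ satisfies
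$$I_g(\sigma_i,z_i;\tilde v)\ge1-2r\qquad\text{for all }i\text{ and all }|\tilde v-v|_\infty\le m .$$
We say that $v$ *traps* these points.

**Lemma A.1.** *For $\rho\in(0,1)$ there are traps of order one and cost at most $\rho$ with*

*(a) $\kappa=1$, $g$ an indicator, and $|V|\le b^b$, where $b=\lceil432/(\rho r^4)\rceil$;*

*(b) $\kappa=2$ and $|V|\le C/(\rho^2r^6)$.*

*Proof.* (a) Let $\lambda_i=(1-2i/b)/r$ for $1\le i\le b$. For $z_0\in(r/2)\mathbb Z$ with $|z_0|\le2/r$, and for $a\in\{0,\dots,b-1\}^b$, put
$$c_i(t)=1-\lambda_i(t-z_0),\qquad L_a(t)=2\sum_{i=1}^ba_ib^{-i}c_i(t).$$
Let $V$ be the set of slopes of the lines $L_a$. It does not depend on $z_0$.

Call $t$ *good* for $z_0$ if $|t|\le1/r$ and $|t-z_0|\ge r$. The good values have $\gamma$-measure at least $1-2r$. Set $g(\sigma,t)=1$ if, for some $z_0$ and $a$, the value $t$ is good and $\operatorname{dist}(\sigma-L_a(t),\mathbb Z)\le4b^{-b}$. Otherwise set $g(\sigma,t)=0$.

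To check the trapping property, take $\sigma\in[0,1)$ and a regular $z$. Choose $z_0$ with $0\le z-z_0<r/2$. The numbers $c_i(z)$ lie in $[1/2,3/2]$ and are nondecreasing in $i$. Choose the digits $a_i$ greedily, starting from $\sigma<2c_1(z)$. After step $i$ the remainder is below $2b^{-i}c_i(z)\le2b^{-i}c_{i+1}(z)$, so the next digit is at most $b-1$. We end with
$$0\le\sigma-L_a(z)\le3b^{-b}.$$
If $\tilde v$ is within $m=rb^{-b}/2$ of the slope of $L_a$, then $|\sigma+\tilde v(t-z)-L_a(t)|\le4b^{-b}$ for every good $t$. Hence $I_g(\sigma,z;\tilde v)\ge1-2r$.

To bound the cost, fix $z_0$ and a good $t$, so that $r\le|t-z_0|\le3/r$. Some $\lambda_j$ is within $2/(rb)$ of $1/(t-z_0)$. Then $|c_j(t)|\le6/(r^2b)$, while $|c_i(t)|\le4/r^2$ for all $i$. Consequently
$$\Big|2\sum_{i\ge j}a_ib^{-i}c_i(t)\Big|+4b^{-b}\le\frac{24\,b^{-j}}{r^2}.$$
There are $b^{j-1}$ choices for the earlier digits. The values of $\sigma$ modulo $1$ contributed by $z_0$ therefore have measure at most $48/(r^2b)$. There are at most $9/r^2$ values of $z_0$, so the cost is at most $432/(r^4b)\le\rho$.

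(b) Let $\delta=m=\rho r^2/192$ and $V=\delta\mathbb Z^2\cap[-1/r,1/r]^2$. Let $g$ equal $1/\gamma([-\delta,\delta])$ on the set
$$\{\operatorname{dist}_\infty(\sigma,\mathbb Z^2)\le4\delta/r,\ |t|\le\delta\}$$
and vanish elsewhere. Its cost is at most $(8\delta/r)^2\cdot3/\delta=\rho$.

Given $\sigma\in[0,1)^2$ and a regular $z$, choose $v\in V$ within $\delta$ of $\sigma/z$ in each coordinate. For $|\tilde v-v|_\infty\le\delta$ and $|t|\le\delta$ we have $|\sigma+\tilde v(t-z)|_\infty\le4\delta/r$. Hence $I_g\ge1$. ∎

**Lemma A.2.** *For every $N\ge1$ there are traps of order $N$ and cost at most $r$ with*

*(a) $\kappa=1$, $g$ an indicator, and $\log^*|V|\le2N+\log^*(1/r)+C$;*

*(b) $\kappa=2$ and $\log|V|\le C3^N\log(1/r)$.*

*Proof.* Start at order zero with $g=0$ and $V=\{0\}$. Suppose $(g,V,m)$ has order $N$, and let $M_N=|V|$. Lemma A.1 gives a trap $(g',V',m')$ of order one with $\rho=r2^{-N-1}/M_N$. Choose an integer $q$ with $(|v'|_\infty+m')/q\le m$ for all $v'\in V'$. Define
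$$g''(\sigma,t)=\max\Big\{g(\sigma,t),\ \max_{v\in V}g'(q(\sigma-vt),t)\Big\},\qquad V''=V+V'/q,\qquad m''=m'/q .$$

Given $N+1$ points, trap the first $N$ with some $v\in V$. If the last point is $(\sigma,z)$, trap $(q(\sigma-vz),z)$ with some $v'\in V'$. For $|\tilde v-v'|_\infty\le m'$, the slope $v+\tilde v/q$ is within $m$ of $v$, so it still serves the first $N$ points. For the last point,
$$I_{g''}(\sigma,z;v+\tilde v/q)\ge I_{g'}(q(\sigma-vz),z;\tilde v)\ge1-2r .$$
So the new trap has order $N+1$.

The map $\sigma\mapsto q(\sigma-vt)$ preserves the uniform measure on the torus. The cost therefore increases by at most $M_N\rho=r2^{-N-1}$, and the total cost stays below $r$. A maximum of indicators is an indicator.

In case (a), the numbers $B_N=864\cdot2^{N+1}M_N/r^5$ satisfy $B_{N+1}\le2B_N^{B_N+1}\le\exp(\exp B_N)$. In case (b), $M_{N+1}\le C4^NM_N^3/r^8$. These recursions give the stated sizes. ∎

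**Transfer to Gaussian features.** Let $\kappa\le k<d$, and write $s=(x^{(1)},\dots,x^{(\kappa)})$ and $z=x^{(d)}$ for coordinates of $x$. Given a trap, an interval $J$ and a large integer $q$, define
$$A_vx=(s-vz/q,\ x^{(\kappa+1)},\dots,x^{(k)}),\qquad F_q(x)=\mathbf 1_J\,g(qs,z),$$
where $\mathbf 1_J$ stands for $\mathbf 1\{x^{(1)}\in J\}$. As $q\to\infty$,
$$\mathbb EF_q^2\to\gamma(J)\operatorname{cost}(g),\tag{6}$$
$$\max_{v\in V}\Big(\big|\mathbb E[F_q\mid A_vx]-\mathbf 1_JI_g(qs,z;v)\big|+\big|\mathbb E[\mathbf 1_J\mid A_vx]-\mathbf 1_J\big|\Big)\to0\quad\text{in }L^1(Q).\tag{7}$$

Statement (6) holds because a rapidly oscillating bounded periodic function converges weakly to its mean.

For (7), the fiber through $(s,z)$ is the line $t\mapsto(s+v(t-z)/q,t)$. The conditional law of $t$ on it is Gaussian, with mean $O(1/q)$ and variance $1+O(q^{-2})$ for fixed $x$. It therefore tends to $\gamma$ in total variation. Along the fiber, the factor $g$ equals $g(qs+v(t-z),t)$ exactly. For each $t$, the indicator of $J$ eventually equals its value at $x$, unless $x^{(1)}$ is an endpoint of $J$. Bounded convergence gives (7).

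From now on, trapping a sample point means trapping its pair $(qs,z)$. We always select the first suitable slope in a fixed ordering of $V$.

### A.6 Proof of Theorem 3.1

Take $J=\mathbb R$ and the trap of order $n$ from Lemma A.2(a). By (6) and (7), we can choose $q$ so that $\mathbb EF_q\le2r$ and the error in (7) exceeds $r$ with probability at most $r$.

Outside an event of probability $3nr$, all sample points are regular and have error at most $r$. In that case any subset of them can be trapped by some $v$, and each point of the subset satisfies
$$\mathbb E[1-F_q\mid A_vx]\big|_{x=x_i}\le3r .\tag{8}$$

**Part (i).** Let $r=\varepsilon^2/(10n2^n)$, let $w$ be proportional to $1-F_q$, and let $\mathcal A=\{A_v:v\in V\}$. Then $w\le1/(1-2r)\le1+3r$. Lemma A.2 gives the bound on $|\mathcal A|$.

For each $S$, let $v_S$ trap the points outside $S$, with a default choice if one of them is not regular. By (8), these points have weight at most $4r\le\varepsilon$ under $A_{v_S}$.

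For $i\in S$, the point $x_i$ is independent of $v_S$. Its weight has conditional mean $1$ and is at most $1+3r$. By Markov's inequality, it falls below $1-\varepsilon$ with probability at most $3r/\varepsilon$. The total failure probability is at most $3nr+3n2^nr/\varepsilon\le\varepsilon$.

**Part (ii).** For each $n$, construct $F^{(n)}=F_q$ as above with $r_n=\varepsilon2^{-n-4}$. Let $w$ be proportional to $1-\sup_nF^{(n)}$, and let $\mathcal A$ be the union of the dictionaries. The normalizing constant is at least $1-\varepsilon/8$, so $w\le1+\varepsilon$.

At sample size $n$, use the $n$-th trap on all but the first $j_n=\lceil\sqrt n\rceil$ points. By (8), outside an event of probability $3nr_n$, their weights are at most $4r_n\le1/n$.

Given the selected matrix, the first $j_n$ weights are independent, have mean $1$ and are at most $2$. Each is at least $1/2$ with probability at least $1/3$. So one of them is at least $1/2$, outside an event of probability $(2/3)^{j_n}$.

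When neither exceptional event occurs, the Cauchy–Schwarz inequality bounds the sample ESS by $(\sqrt{j_n}+2)^2/n$, which tends to zero. The exceptional probabilities are summable, so the Borel–Cantelli lemma applies. ∎

### A.7 Proof of Theorem 5.1

For an integer $1\le N\le n$, put
$$\beta=\frac{N}{10^4n},\qquad\alpha=\frac14\min\{1,\sqrt{K\beta}\},\qquad H=\frac\alpha\beta .$$
Then $H\ge35$ and $H\sqrt\beta\le\sqrt K/4$. Since $K\ge2$,
$$1+1.005\,H\sqrt\beta\le0.96\sqrt K.\tag{9}$$
Let $J,J'$ be disjoint intervals of $\gamma$-measure $\beta$. We give three examples, each with gap at least $c\alpha$.

**Example 1: the term $p$.** Take $N=\min(n,p)$ and $w=1-\alpha+H\mathbf 1_J$. By (9), $\|w\|^2\le K$. Use the single matrix $A_0$ that keeps the first $k$ coordinates.

Split $J$ into $N$ intervals of equal measure, and let $\mathcal L$ consist of the indicators of their unions. Each interval has target mass at least $\alpha/N$ and misses the sample with probability at least $1/2$. The union of the missed intervals has empirical risk zero and expected target risk at least $\alpha/2$.

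**Common setting for Examples 2 and 3.** Let $y$ be a fair $\{0,1\}$-valued coin independent of $x$. Let $\mathcal L$ contain only $\ell(x,y)=y$. Every $R_A(\ell)$ equals the target risk $1/2$. For a matrix selected from the features alone, the expected empirical risk is half the expected average clipped weight.

Use a trap of order $N$ with $r=1/100$, and the dictionary $\{A_v:v\in V\cup\{0\}\}$. Let $T$ count the regular sample points whose first coordinate lies in $J$. Let $\widehat A$ trap the first $\min(T,N)$ of them.

The variable $T$ is binomial with mean between $0.98n\beta$ and $n\beta$. By size-biasing and Markov's inequality, $\mathbb E[T\mathbf 1\{T>N\}]\le10^{-4}\,\mathbb ET$. Hence
$$\mathbb E\min(T,N)\ge0.97\,n\beta .\tag{10}$$
Below, $o(1)$ refers to $q\to\infty$ and is uniform in $\tau$.

**Example 2: the term $\log^*M$.** Use Lemma A.2(a), and set
$$w=\frac{1-\alpha+H(\mathbf 1_J-F_q)}{Z},\qquad Z=1-H\,\mathbb EF_q\ge1-0.01\alpha-o(1).$$
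This function is nonnegative, and (9) gives $\|w\|^2\le K$ for large $q$. Trapped points have $I_g\ge0.98$. By (7) and (10), for large $q$,
$$\mathbb E\,\frac1n\sum_iw_{\widehat A}(x_i)\le\frac{1-0.95\alpha}{1-0.01\alpha}+o(1)\le1-0.9\alpha .$$
Clipping only lowers the left side. The expected one-sided gap is therefore at least $0.45\alpha$ for every $\tau$.

**Example 3: the term $\log\log M$, for $k\ge2$.** Use Lemma A.2(b), and set
$$w=w^0+\frac{HF_q}{Z},\qquad w^0=\frac{1-\alpha+H\mathbf 1_{J'}}{Z},\qquad Z=1+H\,\mathbb EF_q .$$
By (6) and the Cauchy–Schwarz inequality, $H\,\mathbb EF_q\le0.1\alpha+o(1)$. So $1\le Z\le1.03$ for large $q$. The functions $F_q$ and $\mathbf 1_{J'}$ have disjoint supports, so (6) and (9) give $\|w\|^2\le K$.

Suppose first that $\tau\le H/2$. On $J'$ we have $w_{A_0}\ge H/1.03$. Hence $\mathbb Ew_{A_0,\tau}\le1-0.4\alpha$, and the expected gap is at least $0.2\alpha$.

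Now suppose that $\tau>H/2$. For the fixed matrix $A_0$,
$$\mathbb Ew_{A_0,\tau}\le\mathbb E\min(w^0,\tau)+0.1\alpha+o(1).$$
Apply (7) to both $J$ and $J'$. Up to errors that vanish in $L^1$, we have $w_{\widehat A}\ge w^0$ at every sample point and $w_{\widehat A}\ge H/2$ at the trapped points. At the trapped points $w^0\le1$, so each gains at least $H/2-1\ge0.4H$ in clipped weight. By (10),
$$\mathbb E\,\frac1n\sum_iw_{\widehat A,\tau}(x_i)\ge\mathbb E\min(w^0,\tau)+0.38\alpha-o(1).$$
For large $q$, the expected empirical risks of $\widehat A$ and $A_0$ thus differ by at least $\alpha/8$. One of them differs from $1/2$ by at least $\alpha/16$.

**Choice of $N$.** Let $\Lambda=\Lambda_1$ in Example 2 and $\Lambda=\Lambda_k$ in Example 3. By Lemma A.2, there is an absolute constant $C_0$ with $\Lambda(|V|+1)<C_0N$. Take
$$N=\min\{n,\lfloor\Lambda(M)/C_0\rfloor\}.$$
If $N\ge1$, the dictionary has at most $M$ elements. If $N=0$, then $\Lambda(M)<C_0p$ and Example 1 suffices. Using the example with the larger $N$ proves the theorem. Examples 1 and 2 give the one-sided statement. ∎

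### A.8 Proof of Theorem 5.2

**Upper bound.** Let $\tau^2=nK/\log(3M)$. Applying (T3) with $\lambda=1$ to the sums $\sum_iw_{A,\tau}(x_i)^2/\tau^2$ gives
$$\mathbb E\max_A\frac1n\sum_iw_{A,\tau}(x_i)^2\le3K.$$
The bound now follows from (T2) and (T4).

**Lower bound.** Example 1 supplies the term $p$, so assume $M\ge2$. Take $N=\min\{n,\lfloor\log_2M\rfloor\}$, define $\beta,\alpha,H$ as in A.7, and use the fair-coin loss.

Write the points of the cube $\{0,1\}^{2M+1}$ as $\omega=(a,a',b)$, with $a,a'\in\{0,1\}^M$. Let $\omega^j$ be $\omega$ with the bit $a_j$ flipped, and let
$$f(\omega)=b+a\cdot a'\pmod 2.$$
For uniform $\omega$, the bits $f(\omega^j)=f(\omega)\oplus a'_j$, $j\le M$, are independent and fair.

Embed the cube in $\mathbb R^2$ by a generic linear map, and let $A_j$ project along the image of the coordinate $a_j$. By genericity, $A_j$ identifies only the pairs $\{\omega,\omega^j\}$. Add a generic point $o$. Give $o$ source mass $1-\beta$ and spread the remaining mass uniformly over the cube.

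Replace the points by congruent discs, small enough that distinct projected centers have disjoint projected discs. Append $d-2$ independent Gaussian coordinates, and let every $A_j$ keep $k-1$ of them.

Set $w=(1-\alpha)/(1-\beta)$ on the disc at $o$, and $w=2Hf(\omega)$ on the disc at $\omega$. Then $\mathbb Ew=1$ and $\|w\|^2\le1.001+K/8\le K$. On the disc at $\omega$,
$$w_{A_j}=H\big(f(\omega)+f(\omega^j)\big).$$

Suppose $T$ sample points fall in discs of the cube, with centers $\omega_1,\dots,\omega_T$. Given $T$, the sums $\sum_if(\omega_i^j)$, $j\le M$, are independent $\mathrm{Bin}(T,1/2)$ variables. Select the $j$ with the smallest sum.

The conditional mean of this minimum is always at most $T/2$. When $T\le N$, it is at most $T(1-2^{-N})^M\le T/e$. As in (10), $\mathbb E[T\mathbf 1\{T\le N\}]\ge0.99n\beta$. The expected average weight is therefore at most
$$1-0.99\Big(\frac12-\frac1e\Big)\alpha\le1-0.1\alpha .$$
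The expected one-sided gap is at least $\alpha/20$ for every $\tau$. ∎
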